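# WORST-CASE STABILITY TOLERANCES OF INTERVAL UNCERTAIN RC CIRCUITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear RC circuits in which every node is joined to the ground both by a path of capacitors and by a path of resistors. Every capacitance and conductance may vary, arbitrarily fast, by a fraction $\rho<1$ of its nominal value. Let $\kappa$ be the ratio of the largest nominal time constant to the smallest. We show that the unforced circuit has a common quadratic Lyapunov function whenever $\rho<(1+\sqrt\kappa)^{-1/2}$. For every $\kappa>1$ this threshold is exact: at any larger $\rho$, some transformerless circuit with ratio at most $\kappa$ is destabilized by a periodic variation. For circuits with at most $n$ nonground nodes and unrestricted nominal values, the worst-case tolerance is positive but exponentially small in $n$; our upper and lower exponents differ. Finally, the semidefinite bound that Barb, Ben-Tal, and Nemirovski compute from a linearized circuit determines, within absolute constant factors, the largest $\rho$ at which the original circuit has a common strict quadratic certificate of stability or passivity.

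**Key words.** RC circuits, interval uncertainty, dissipativity, quadratic stability, parametric instability, matrix cube theorem

**AMS subject classifications.** 93D09, 94C05, 90C22

## 1. Introduction and motivation

An unforced circuit of constant capacitors and resistors can only lose energy. It stays stable if its conductances fluctuate within positive bounds, and also if its capacitances do. When both fluctuate, it can become a generator. The classical example is Bennet's doubler, which uses variable capacitors and switches [6]. A switch, however, is a conductance with a very large variation. Here we ask about small variations:

(?) *What relative fluctuations of its components is an RC circuit guaranteed to survive, if all we know is the range of its time constants, or the number of its nodes?*

The question arises from the work of Barb, Ben-Tal, and Nemirovski [1]. They use the matrix cube theorem [3] to bound the largest uncertainty level at which all instances of a box uncertain system share a dissipativity certificate. Their first numerical example is an RC bridge with interval uncertain capacitances and conductances. The bound is computed for one system at a time, and, since the system matrix depends nonlinearly on the components, it is computed after linearization. This leaves open how small the level can be, and what the bound says about the circuit itself.

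Assume that the capacitors, and separately the resistors, connect every node to the ground. We obtain three results.

(1.A) For unforced circuits whose time constants have ratio at most $\kappa>1$, with no restriction on size, the answer to (?) is exactly
$$\frac1{\sqrt{1+\sqrt\kappa}}.$$
It is the same whether one requires a common quadratic certificate or only stability under time-varying perturbations.

(1.B) For unforced circuits with $n$ nonground nodes and arbitrary nominal values, the answer is at least $2^{-n/2}(n+1)^{-3/2}$. For odd $n\ge3$, it is at most $2(3/4)^{(n-3)/8}$.

(1.C) For a given circuit with a strict nominal certificate, let $\widehat\rho$ be the strict version of the bound of [1] for the linearized model. The largest level at which the original circuit has a common strict certificate lies in $[\widehat\rho/3,\,3\pi\widehat\rho/2]$. This holds for passivity as well as for stability.

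The classical criteria for time-varying networks [10, 11] use stored energy as the Lyapunov function, and so restrict the rates at which the capacitances change. We restrict only amplitudes, and we know of no earlier answer to (?).

Several of our ingredients are known. The sufficiency in (1.A) uses the angle argument for products of positive definite matrices [9]; its case $\kappa=1$ follows from Strang's result [13]. The lower bound in (1.B) rests on a value-independent gain bound of the kind found in [5, 8]. The upper bound uses RC networks with voltage gain above one [7]. Most of our work goes into the necessity in (1.A), where an extremal family of matrices must be realized by capacitors and resistors alone without appreciably widening the range of time constants.

Section 2 fixes the model and lists the facts we use. Section 3 poses three problems, which are treated in section 4. Section 5 gives numerical illustrations. We write $\operatorname{sym}X=(X+X^T)/2$, and $|\cdot|$ and $\|\cdot\|$ for the Euclidean and spectral norms.

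## 2. RC circuits

A *network* of order $n$ has $L$ elements, divided into capacitors ($\ell\in\mathcal C$) and resistors ($\ell\in\mathcal R$). Element $\ell$ has a nonzero vector $p_\ell\in\mathbf R^n$ and a positive value, which is a capacitance $c_\ell$ or a conductance $r_\ell$. We always assume that
$$M=\sum_{\ell\in\mathcal C}c_\ell p_\ell p_\ell^T\succ0,\qquad K=\sum_{\ell\in\mathcal R}r_\ell p_\ell p_\ell^T\succ0.\tag{1}$$
The network is a *circuit* if each $p_\ell$ is $e_i-e_j$ (an element between nodes $i$ and $j$) or $e_i$ (an element between node $i$ and the ground). For a circuit, (1) is the connectivity assumption made above. General vectors $p_\ell$ correspond to allowing ideal transformers. The potentials $z$ and charges $q$ obey
$$q=Mz,\qquad \dot q=-Kz.\tag{2}$$

As in [1], resistors, but not capacitors, may also be attached to *terminals*, with applied potentials $u$ and inflowing currents $y$. Let $\mathcal K$ be the matrix formed as $K$ is, with the terminals counted among the nodes. For constant values, $(-M\dot z,\,y)=\mathcal Kw$, where $w=(z,u)$. Given $Z\succ0$, put $\mathcal M=\operatorname{Diag}(M,I)$ and $\mathcal Z=\operatorname{Diag}(Z,I)$. Then
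$$y^Tu-\tfrac12\tfrac{d}{dt}(z^TZz)=w^TFw,\qquad F=\mathcal Z\mathcal M^{-1}\mathcal K.$$
We call $Z$ a *certificate* if $\operatorname{sym}F\succ0$. This is the strict form of dissipativity [14] with respect to the passivity supply $2y^Tu$. Without terminals it is the Lyapunov inequality, and for $W=Z^{-1}$ it is equivalent to
$$z^TMWKz>0\quad\text{for all }z\ne0.\tag{3}$$

We use the following facts.

- **F.1** (Kantorovich inequality; see [9]). If $X\succ0$ has condition number at most $\gamma$, the angle between $x\ne0$ and $Xx$ is at most $\arcsin\frac{\gamma-1}{\gamma+1}$.

- **F.2** (Tchakaloff's theorem; see [2]). Given a sphere and a degree, there are finitely many points of the sphere and positive weights that integrate exactly all polynomials up to that degree.

- **F.3** (Kirchhoff's formula; see [4, 5]). Let $P$ be the $L\times n$ matrix with the rows $p_\ell^T$ of a circuit, and let $Y$ be complex diagonal. For a spanning tree $T$, put $y_T=\prod_{\ell\in T}Y_{\ell\ell}$. Then $\det(P^TYP)=\sum_Ty_T$. When this number is nonzero,
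$$P(P^TYP)^{-1}P^TY=\frac{\sum_Ty_T\Pi_T}{\sum_Ty_T},$$
where each $\Pi_T$ has entries $0,\pm1$ and at most $n$ nonzero columns.

- **F.4** (strict bounded real lemma; see [12]). Consider a linear system with Hurwitz state matrix, state $q$, input $w$, and output $v$, whose $H_\infty$ norm is less than $1/\rho$. There is $W\succ0$ such that $2q^TW\dot q+\rho^2|v|^2-|w|^2$ is a negative definite form in $(q,w)$.

- **F.5** ([3]; see also [1, Lemma 4.6 and Proposition 4.1]).
  (a) For nonzero $a,b$, one has $X\succeq\pm\operatorname{sym}(ab^T)$ if and only if $X\succeq\frac12(\lambda aa^T+\lambda^{-1}bb^T)$ for some $\lambda>0$.
  (b) Let $S_\ell$ be symmetric of rank at most 2, and let $S+\sum\zeta_\ell S_\ell\succeq0$ whenever all $|\zeta_\ell|\le\rho$. Then there are $X_\ell\succeq\pm S_\ell$ with $\frac{2\rho}\pi\sum X_\ell\preceq S$.

## 3. Circuits under uncertainty

Fix nominal values, and mark the corresponding matrices with the subscript 0. The *spread* of a network is the ratio of the largest eigenvalue of $M_0^{-1}K_0$ to the smallest. It is also the ratio of the extreme time constants.

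An *instance of level* $\rho<1$ is obtained by multiplying the value of each element by a factor $1+\zeta_\ell$ with $|\zeta_\ell|\le\rho$. Every such instance satisfies
$$(1-\rho)M_0\preceq M\preceq(1+\rho)M_0,\qquad(1-\rho)K_0\preceq K\preceq(1+\rho)K_0.\tag{4}$$

Let $\rho^*$ be the supremum of the levels at which all instances have a common certificate. For a network without terminals, let $\rho^{tv}$ be the supremum of the levels at which (2) is uniformly exponentially stable under all measurable $\zeta_\ell(t)$. By (3), a common certificate gives the Lyapunov function $q^TWq$, so
$$\rho^*\le\rho^{tv}.$$
The equation $M(t)\dot z=-K(t)z$, which corresponds to the model of [1], gives the same $\rho^{tv}$. Indeed, its transition matrices are the transposes of those of (2) for the time-reversed variation.

If only the resistors vary, $Z=M_0$ is a common stability certificate at every level. If only the capacitors vary, $Z=K_0$ is one. The first two problems therefore concern the interaction of the two kinds of elements.

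PROBLEM 1. *Given $\kappa>1$, find the infima of $\rho^*$ and $\rho^{tv}$ over all circuits without terminals that have spread at most $\kappa$.*

PROBLEM 2. *Given $n$, estimate these infima over all circuits of order $n$ without terminals.*

Terminals must be excluded here. Take one node with a capacitance $c$ and a conductance $g$ to the ground, and a unit conductance to a terminal. With $t=Z/c$, the condition $\operatorname{sym}F\succ0$ reads $(1-t)^2<4gt$. This confines $t$ to an interval that shrinks to the point 1 as $g\to0$. Hence $\rho^*\to0$, although the order and the spread equal 1. For passivity we ask instead for a computable estimate.

PROBLEM 3. *Given a circuit, with or without terminals, compute $\rho^*$ within an absolute constant factor.*

## 4. Solving the problems

### 4.1. Problem 1: a common certificate

We take the geometric mean of the two certificates just mentioned.

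PROPOSITION 4.1. *Consider a network without terminals of spread at most $\kappa$. If $\rho<(1+\sqrt\kappa)^{-1/2}$, then*
$$Z=M_0^{1/2}\big(M_0^{-1/2}K_0M_0^{-1/2}\big)^{1/2}M_0^{1/2}$$
*is a common certificate for all instances of level $\rho$.*

*Proof.* After a congruence we may assume $M_0=I$, so that $W=K_0^{-1/2}$. Given $z\ne0$, put $x=K_0^{1/2}z$ and $K'=K_0^{-1/2}KK_0^{-1/2}$. Then
$$z^TMWKz=(Mz)^T(K'x).$$
By (4) and F.1, the angle between $Mz$ and $z$ is at most $\arcsin\rho$, and so is the angle between $x$ and $K'x$. The angle between $z$ and $x$ is at most $\arcsin\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. The three bounds add up to less than $\pi/2$ exactly when
$$1-2\rho^2>\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
This is our assumption, so (3) holds. □

### 4.2. Problem 1: exactness of the threshold

We first build an extremal network with transformers. Write $\mathbf 1$ for the all-ones vector.

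LEMMA 4.2. *Let $\kappa\ge1$ and $(1+\sqrt\kappa)^{-1/2}<\rho<1$. For some $m\ge2$ there is a network of order $m$ with $M_0\preceq K_0\preceq\kappa M_0$ that has instances $(M_i,K_i)$, $i=1,\dots,m$, of level $\rho$ with the following properties. They are the conjugates of $(M_1,K_1)$ by the $m$ cyclic shifts of coordinates, and $\mathbf 1^TK_1M_1^{-1}\mathbf 1<0$.*

*Proof.* Let
$$T=(1+\sqrt\kappa)\,\tfrac1m\mathbf 1\mathbf 1^T-\sqrt\kappa\,I.$$
This matrix fixes $\mathbf 1$, acts as $-\sqrt\kappa$ on $\mathbf 1^\perp$, and commutes with permutations. Take the coordinate vectors as capacitors and the columns of $T$ as resistors, all with nominal value 1. Then $M_0=I$ and $K_0=T^2$.

For $s\in\{\pm1\}^m$ with mean $\sigma$, put
$$r=\mathbf 1+\rho s,\qquad M_1=\operatorname{Diag}(\mathbf 1-\rho s),\qquad K_1=T\operatorname{Diag}(r)\,T.$$
Since $M_1^{-1}\mathbf 1=r/(1-\rho^2)$, we have
$$\frac{1-\rho^2}{m}\,\mathbf 1^TK_1M_1^{-1}\mathbf 1=\frac{r^TTr}{m}=(1+\sqrt\kappa)(1+\rho\sigma)^2-\sqrt\kappa\,(1+2\rho\sigma+\rho^2).$$
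At $\sigma=-\rho$ the right-hand side equals $(1-\rho^2)[1-\rho^2(1+\sqrt\kappa)]<0$. Choose $m$ and $s$ with $\sigma$ close enough to $-\rho$. The cyclic shifts of $s$ give the remaining instances. □

The next lemma removes the transformers. It embeds the dynamics of any network, up to a small error, in an invariant subspace of a circuit, and it controls all the new time constants.

LEMMA 4.3. *Let a network of order $m\ge2$ satisfy $M_0\preceq K_0\preceq\kappa M_0$, and let $0<\delta<1$. There exist a circuit of spread at most $(1+\delta)\kappa$, an injective linear map $\Phi$ from $\mathbf R^m$ to its space of charges, and a map*
$$\psi(X)=aX+(b+b'\operatorname{Tr}X)I,\qquad|a-1|\le\delta,\quad0\le b,b'\le\delta,$$
*with the following property. For every instance $(M,K)$ of the network, the circuit has an instance $(\widetilde M,\widetilde K)$ of the same level such that*
$$\widetilde K\widetilde M^{-1}\Phi=\Phi\,\psi(K)\psi(M)^{-1}.\tag{5}$$

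*Proof.* By rescaling the values, we may assume that all $|p_\ell|=1$.

*Step 1: operators on a sphere.* View $\mathbf R^m$ as the hyperplane of $\mathbf R^{m+1}$ orthogonal to a unit vector $e_0$. Let $\mathbb S$ be the unit sphere of $\mathbf R^{m+1}$ with its uniform probability measure, and let $H$ be minus its Laplace–Beltrami operator. For $p\in\mathbf R^m$ put
$$J_p=(p^Tx)\,\partial_{e_0}-(e_0^Tx)\,\partial_p,\qquad H_p=-J_p^2.$$
The operator $J_p$ is linear in $p$. For unit $p$ it generates the rotations of the plane spanned by $p$ and $e_0$.

The space $L^2(\mathbb S)$ is the orthogonal sum of the finite-dimensional eigenspaces of $H$. Each of them is invariant under $J_p$, which is skew-symmetric there. For unit $p$,
$$0\preceq H_p\preceq H,\tag{6}$$
because $H$ is minus the sum of the squared rotation generators over all coordinate planes of an orthonormal basis containing $p$ and $e_0$.

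The operators $e^{-tH_p}$ are Gaussian averages of rotations, and the operators $e^{-tH}$ have positive kernels. All are self-adjoint and preserve constants and nonnegativity. Finally, for $\xi\in\mathbf R^m$ let $f_\xi(x)=\xi^Tx$. Direct differentiation gives
$$H_pf_\xi=f_{pp^T\xi},\qquad Hf_\xi=mf_\xi.\tag{7}$$

*Step 2: the nodes.* For an integer $d\ge1$, let $k(v,x)$ be the multiple of $(1+v^Tx)^d$ with $\int k(v,x)\,dx=1$ for $v\in\mathbb S$. By symmetry, $\int k(v,x)\,x\,dx=\theta v$ for some $\theta\in(0,1)$. The kernel concentrates at $v$ as $d\to\infty$, so $\theta\to1$.

By F.2, choose a finite set $V\subset\mathbb S$ and weights $\mu_v>0$ that integrate all polynomials of degree at most $d+1$. Give $\mathbf R^V$ the inner product $\langle f,g\rangle=\sum_v\mu_vf(v)g(v)$. Define $U:\mathbf R^V\to L^2(\mathbb S)$ and its adjoint by
$$(Uf)(x)=\sum_v\mu_vk(v,x)f(v),\qquad(U^*g)(v)=\int k(v,x)g(x)\,dx.$$
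Both preserve constants and nonnegativity, and both multiply $f_\xi$ by $\theta$. Here $f_\xi$ also denotes the restriction to $V$. Since quadratics are integrated exactly, this restriction has mean zero and is nonzero for $\xi\ne0$.

Let $E$ be a self-adjoint operator on $L^2(\mathbb S)$ that preserves constants and nonnegativity, and let $1_v$ be the indicator of $v$. The numbers $\alpha_{vv'}=\int(U1_v)(EU1_{v'})$ are symmetric and nonnegative, and $\sum_{v'}\alpha_{vv'}=\mu_v$. Therefore
$$\langle f,(I-U^*EU)f\rangle=\sum_{\{v,v'\}}\alpha_{vv'}\big(f(v)-f(v')\big)^2.\tag{8}$$
This is the quadratic form of a group of ordinary elements joining the nodes $V$. In particular, $Q=I-U^*U\succeq0$.

*Step 3: the circuit.* For parameters $R>1$ and $\epsilon>0$, put
$$\Lambda_p=\frac1{\ln R}\int_{1/R}^1(I-U^*e^{-tH_p}U)\frac{dt}{t^2},\qquad\Lambda=R\,(I-U^*e^{-H/R}U),$$
$$\widetilde M=\sum_{\ell\in\mathcal C}c_\ell\Lambda_{p_\ell}+\epsilon\Lambda,\qquad\widetilde K=\sum_{\ell\in\mathcal R}r_\ell\Lambda_{p_\ell}+\epsilon\Lambda.\tag{9}$$
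By (8), each term of $\widetilde M$ is realized by a group of capacitors, and each term of $\widetilde K$ by a group of resistors. The groups realizing $\epsilon\Lambda$ join every pair of nodes. Declaring one node to be the ground thus gives a circuit satisfying (1).

The charges of this circuit correspond to the mean-zero functions $g$ on $V$, through $q_v=\mu_vg(v)$. The inverse of $\widetilde M$ is taken on these functions. Multiplying $c_\ell$ or $r_\ell$ by $1+\zeta_\ell$ multiplies every value in its group by that factor. Hence (9) maps instances to instances of the same level.

*Step 4: the spread.* With $\varphi(s)=(\ln R)^{-1}\int_{1/R}^1(1-e^{-ts})\,t^{-2}dt$, we have
$$\Lambda_p=\frac{R-1}{\ln R}\,Q+U^*\varphi(H_p)U,\qquad\Lambda=RQ+U^*R(I-e^{-H/R})U.\tag{10}$$
Let $0<s\le h$. By concavity, the function
$$\chi(t)=1-e^{-ts}-\tfrac sh(1-e^{-th})$$
takes values in $[0,1]$. Integration by parts gives $\int_0^\infty\chi(t)\,t^{-2}dt=s\ln(h/s)\le h$. Also $\int_{1/R}^\infty t^{-2}dt=R$. It follows that
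$$0\le\varphi(s)-\frac{\varphi(h)}h\,s\le\frac{\min(h,R)}{\ln R}\le\frac{2R(1-e^{-h/R})}{\ln R},\tag{11}$$
and this also holds for $s=0$.

For a symmetric $m\times m$ matrix $X$, define a bounded operator $G(X)$ on $L^2(\mathbb S)$ as follows. It vanishes on constants, and on the eigenspace of $H$ with eigenvalue $h>0$ it equals
$$-\frac{\varphi(h)}h\sum_{i,j=1}^mX_{ij}J_{e_i}J_{e_j}.$$
On that eigenspace $G(pp^T)=\frac{\varphi(h)}hH_p\succeq0$. Hence the linear map $B(X)=U^*G(X)U$ is monotone in the order $\preceq$.

By (6), we can apply (11) to the eigenvalues $s$ of $H_p$ on each eigenspace of $H$. With (10), this yields for unit $p$
$$0\preceq\Lambda_p-B(pp^T)\preceq\frac2{\ln R}\,\Lambda.$$
Put $\eta=2\operatorname{Tr}K_0/(\epsilon\ln R)$. Summing over the elements and using $\operatorname{Tr}M_0\le\operatorname{Tr}K_0$, we obtain
$$B(M_0)+\epsilon\Lambda\preceq\widetilde M_0\preceq B(M_0)+(1+\eta)\epsilon\Lambda,$$
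and the same relation with $K$ in place of $M$. Monotonicity of $B$ now gives
$$\widetilde M_0\preceq(1+\eta)\widetilde K_0,\qquad\widetilde K_0\preceq(1+\eta)\kappa\widetilde M_0.$$
So the spread is at most $(1+\eta)^2\kappa$, whatever $d$ is.

*Step 5: the invariant subspace.* For unit $p$, the matrix $pp^T$ is a projector. By (7), therefore, $\varphi(H_p)f_\xi=\varphi(1)f_{pp^T\xi}$. Also $Qf_\xi=(1-\theta^2)f_\xi$. From (9) and (10), every instance satisfies
$$\widetilde Mf_\xi=f_{\psi(M)\xi},\qquad\widetilde Kf_\xi=f_{\psi(K)\xi},$$
where
$$a=\theta^2\varphi(1),\qquad b=\epsilon R(1-\theta^2e^{-m/R}),\qquad b'=\frac{(R-1)(1-\theta^2)}{\ln R}.$$
This is (5) with $\Phi\xi=f_\xi$.

It remains to choose the parameters. Take $\epsilon=\delta/(2m)$. As $R\to\infty$, we have $\eta\to0$ and $\varphi(1)\to1$. Fix $R$ with $(1+\eta)^2\le1+\delta$ and $|\varphi(1)-1|\le\delta/2$. As $d\to\infty$,
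$$a\to\varphi(1),\qquad b'\to0,\qquad b\to\epsilon R(1-e^{-m/R})\le\delta/2.$$
Any sufficiently large $d$ completes the proof. □

We can now solve Problem 1.

PROPOSITION 4.4. *Let $\kappa>1$ and $(1+\sqrt\kappa)^{-1/2}<\rho<1$. There is a circuit without terminals, of spread at most $\kappa$, for which (2) has an exponentially growing solution under a periodic variation of level $\rho$. Consequently, both infima in Problem 1 equal $(1+\sqrt\kappa)^{-1/2}$.*

*Proof.* Choose $\kappa'\in(1,\kappa)$ with $\rho>(1+\sqrt{\kappa'})^{-1/2}$, and take the network of Lemma 4.2 for $\kappa'$. Apply Lemma 4.3 with $\delta$ so small that $(1+\delta)\kappa'\le\kappa$ and
$$\nu=-\tfrac1m\mathbf 1^T\psi(K_1)\psi(M_1)^{-1}\mathbf 1>0.$$
The map $\psi$ commutes with conjugation by permutations. Hence
$$A=-\frac1m\sum_{i=1}^m\psi(K_i)\psi(M_i)^{-1}$$
is circulant, and $A\mathbf 1=\nu\mathbf 1$.

Cycle through the $m$ corresponding instances of the circuit, spending time $\tau/m$ in each. By (5), the range of $\Phi$ is invariant, and the period map on it is $I+\tau A+O(\tau^2)$. As $\tau\to0$, this matrix has an eigenvalue $1+\tau(\nu+o(1))$, whose modulus exceeds 1 for small $\tau$.

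The last claim follows from Proposition 4.1 and the inequality $\rho^*\le\rho^{tv}$. □

### 4.3. Problem 2: a bound independent of the values

The spread is unbounded already for circuits of order 2. Nevertheless, the tolerance stays away from zero at every fixed order.

PROPOSITION 4.5. *Every circuit of order $n$ with $L$ elements and no terminals satisfies*
$$\rho^*\ge\frac{2^{-n/2}}{\sqrt{nL}}\qquad\text{and}\qquad\rho^*\ge\frac{2^{-n/2}}{(n+1)^{3/2}}.$$

*Proof.* Let $C$ and $G$ be the $L\times L$ diagonal matrices of nominal capacitances and conductances, with zeros at the elements of the other kind. Insert a voltage source $w_\ell$ in series with each element:
$$v=Pz,\qquad q=P^TC(v+w),\qquad\dot q=-P^TG(v+w).$$
Eliminating $z$ gives a system with state $q$ and Hurwitz state matrix $-K_0M_0^{-1}$. Its transfer function from $w$ to $v$ is $-\Pi(s)$, where $\Pi(s)$ is the matrix in F.3 for $Y=sC+G$.

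Each diagonal entry of $Y$ is $sc_\ell$ or $r_\ell$, so $|y_T(i\omega)|=y_T(|\omega|)$. Moreover, $\|\Pi_T\|\le\sqrt{nL}$. If $\lambda_j>0$ are the eigenvalues of $M_0^{-1}K_0$, then
$$\frac{\|\Pi(i\omega)\|}{\sqrt{nL}}\le\frac{\det(|\omega|M_0+K_0)}{|\det(i\omega M_0+K_0)|}=\prod_{j=1}^n\frac{|\omega|+\lambda_j}{|i\omega+\lambda_j|}\le2^{n/2}.$$

For $\rho<2^{-n/2}/\sqrt{nL}$, take $W$ from F.4. Given an instance and $z\ne0$, set $v=Pz$ and $w_\ell=\zeta_\ell v_\ell$. Then $q=Mz$, $\dot q=-Kz$, and $|w|\le\rho|v|$, so F.4 gives (3).

Finally, merging parallel elements of the same kind does not change the set of pairs $(M,K)$. We may therefore assume $L\le n(n+1)$, which gives the second bound. □

### 4.4. Problem 2: exponentially small variations can destabilize

In the following circuit, a varying capacitor turns a stored charge into a small oscillation. A passive cascade amplifies its voltage exponentially. A varying resistor then rectifies it, and the result recharges the capacitor.

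PROPOSITION 4.6. *Let $n=2k+3$ and $2(3/4)^{k/4}<\rho<1$. There is a circuit of order $n$, with $2n$ elements and no terminals, in which a periodic variation of level $\rho$ of one capacitor and one resistor produces an exponentially growing solution of (2).*

*Proof.* Attach elements to the nodes as follows, with $j=1,\dots,k$.

| Node $i$ | Its capacitor goes to | Its resistor goes to |
|---|---|---|
| $1$ | ground | (none) |
| $2$ | node $1$ | ground |
| $2j+1$ | ground | node $2j$ |
| $2j+2$ | node $2j+1$ | node $2j$ |
| $n$ | ground | node $n-1$ |

The elements listed for node $i$ have nominal value $\epsilon^{i-1}$, except that the resistor of node $n$ has value $\delta\epsilon^{n-1}$. Let $\omega=1/\sqrt2$. Multiply the capacitor of node 1 and the resistor of node $n$ by, respectively,
$$c(t)=\frac{1-\rho^2}{1+\rho\cos\omega t},\qquad g(t)=1+\rho\cos(\omega t+\alpha).$$
Both factors lie in $[1-\rho,1+\rho]$. The phase $\alpha$ is chosen below, and one more resistor will be added at the end.

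Put $S=\operatorname{Diag}(\epsilon^{i-1})$ and $x=S^{-1}q$, so that $x=S^{-1}Mz$ and $\dot x=-S^{-1}Kz$. As $\epsilon\to0$, the matrices $S^{-1}M$ and $S^{-1}K$ converge, uniformly in $t$, to lower triangular matrices. Row $i$ of these limits involves only the elements listed for node $i$. Their diagonals are $(c(t),1,\dots,1)$ and $(0,1,\dots,1,\delta g(t))$. Hence the period map for $x$ extends continuously to $\epsilon=0$. There it has the simple eigenvalue 1, and its other eigenvalues lie in $(0,1)$.

At $\epsilon=0$, consider the periodic solution with $x_1=1-\rho^2$, for which $z_1=1+\rho\cos\omega t$. The node equations give the transfer relations
$$z_2=\frac{s}{1+s}\,z_1,\qquad z_{2j+1}=\frac{z_{2j}}{1+s},\qquad z_{2j+2}=\frac{z_{2j}+sz_{2j+1}}{1+s}=\frac{1+2s}{(1+s)^2}\,z_{2j}.$$
The transfer function from $z_1$ to $z_{n-1}$ thus vanishes at $s=0$. At $s=i\omega$ its modulus is
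$$\Gamma=3^{-1/2}(4/3)^{k/2}.$$
Let $\alpha$ be its argument there, so that $z_{n-1}=\rho\Gamma\cos(\omega t+\alpha)$.

The last equation is $\dot z_n=\delta g(t)(z_{n-1}-z_n)$. Its periodic solution is bounded by $\rho\Gamma$, and therefore has oscillation $O(\delta)$. Since $g\,(z_{n-1}-z_n)$ has mean zero,
$$z_n=\rho^2\Gamma/2+O(\delta).$$
Our assumption gives $\rho^2\Gamma/2>2/\sqrt3>1$. Fix $\delta$ so small that $z_n-z_1$ has positive mean.

For $\epsilon>0$ the charge $q_1$ is still conserved, because no resistor touches node 1. So for small $\epsilon$, the eigenvalue 1 persists and is simple. By continuity, $z_n-z_1$ still has positive mean on the periodic solution with $q_1=1-\rho^2$. Fix such an $\epsilon$.

Now join nodes 1 and $n$ by a small constant conductance $\eta>0$. The resulting circuit satisfies (1). The simple eigenvalue 1 moves to a real eigenvalue $\lambda$. The corresponding solution, normalized by $q_1(0)=1-\rho^2$, depends continuously on $\eta$. For small $\eta$, therefore,
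$$(\lambda-1)\,q_1(0)=\eta\int_0^{2\pi/\omega}(z_n-z_1)\,dt>0,$$
so that $\lambda>1$. □

### 4.5. Problem 3: the effect of linearization

We now allow terminals, and assume that the nominal network has a certificate. Linearizing $F=\mathcal Z\mathcal M^{-1}\mathcal K$ at $\zeta=0$ gives $N+\sum_\ell\zeta_\ell N_\ell$, where $N=\mathcal Z\mathcal M_0^{-1}\mathcal K_0$ and
$$N_\ell=\mathcal Z\mathcal M_0^{-1}\frac{\partial\mathcal K}{\partial\zeta_\ell}\quad(\ell\in\mathcal R),\qquad N_\ell=-\mathcal Z\mathcal M_0^{-1}\frac{\partial\mathcal M}{\partial\zeta_\ell}\mathcal M_0^{-1}\mathcal K_0\quad(\ell\in\mathcal C).$$
Each $N_\ell$ has rank one and is linear in $Z$. For this linearized model, the approximation [1, (31)], in strict form, is the system of linear matrix inequalities
$$Z\succ0,\qquad X_\ell\succeq\pm\operatorname{sym}N_\ell,\qquad\rho\sum_\ell X_\ell\prec\operatorname{sym}N.\tag{12}$$
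The supremum $\widehat\rho$ of the levels at which (12) is solvable is found from a generalized eigenvalue problem. Since $\sum_{\ell\in\mathcal R}N_\ell=N$, we have $\widehat\rho\le1$.

PROPOSITION 4.7. *Let $0<\rho<1$.*

(i) *If $Z$ extends to a solution of (12) at level $3\rho$, then $Z$ is a common certificate at level $\rho$ for the original network.*

(ii) *If $Z$ is a common certificate at level $\rho$, then it extends to a solution of (12) at every level below $2\rho/(3\pi)$.*

*In particular, $\widehat\rho/3\le\rho^*\le\frac{3\pi}2\widehat\rho$.*

*Proof.* For an instance, put $N_r=\sum_{\mathcal R}\zeta_\ell N_\ell$ and $N_c=\sum_{\mathcal C}\zeta_\ell N_\ell$. Then
$$N+N_r=\mathcal Z\mathcal M_0^{-1}\mathcal K,\qquad N-N_c=\mathcal Z\mathcal M_0^{-1}\mathcal M\mathcal M_0^{-1}\mathcal K_0,$$
which gives the exact formula
$$F=N(N-N_c)^{-1}(N+N_r).\tag{13}$$
In both parts $\operatorname{sym}N\succ0$. A simultaneous congruence of $F$, $N$, and the $N_\ell$ preserves (13), so we may assume $\operatorname{sym}N=I$. Then $N=I+J$ with $J$ skew-symmetric. Hence $\|N^{-1}\|\le1$, and $O=N^TN^{-1}$ is orthogonal.

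(i) By F.5(a), we can factor $N_\ell=a_\ell b_\ell^T$ so that $X_\ell\succeq\frac12(a_\ell a_\ell^T+b_\ell b_\ell^T)$. Let $A$ and $B$ have the columns $\sqrt\rho\,a_\ell$ and $\sqrt\rho\,b_\ell$. Then
$$AA^T+BB^T\prec\tfrac23I.$$
Given $w\ne0$, put $w'=(N-N_c)^{-1}(N+N_r)w$. We have $Fw=Nw'$ and
$$N(w'-w)=N_rw+N_cw'=At,$$
where $|t_\ell|\le|(B^Tw)_\ell|$ for resistors and $|t_\ell|\le|(B^Tw')_\ell|$ for capacitors. Consequently,
$$|t|\le|B^Tw|+\|B\|\,|w'-w|\le|B^Tw|+\tfrac23|t|,$$
so $|t|\le3|B^Tw|$. It follows that
$$w^TFw=|w|^2+w^TAt\ge|w|^2-\tfrac32\big(|A^Tw|^2+|B^Tw|^2\big)>0.$$

(ii) Perturbing only the resistors gives $I+\operatorname{sym}N_r\succ0$.

Now perturb only the capacitors. Since $\operatorname{sym}F\succ0$, we also have $\operatorname{sym}(N^TF^{-1}N)\succ0$. By (13), $N^TF^{-1}N=N^T-ON_c$, so $I-\operatorname{sym}(ON_c)\succ0$.

Both conditions are affine in $\zeta$. Applying F.5 to each, we find factorizations $N_\ell=a_\ell b_\ell^T$ with
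$$\frac\rho\pi\sum_{\mathcal R}(a_\ell a_\ell^T+b_\ell b_\ell^T)\preceq I,\qquad\frac\rho\pi\sum_{\mathcal C}(Oa_\ell a_\ell^TO^T+b_\ell b_\ell^T)\preceq I.$$
As $O$ is orthogonal, the second inequality bounds each of $\frac\rho\pi\sum_{\mathcal C}a_\ell a_\ell^T$ and $\frac\rho\pi\sum_{\mathcal C}b_\ell b_\ell^T$ by $I$. Hence the matrices $X_\ell=\frac12(a_\ell a_\ell^T+b_\ell b_\ell^T)$ satisfy $X_\ell\succeq\pm\operatorname{sym}N_\ell$ and $\frac{2\rho}\pi\sum_\ell X_\ell\preceq3I$. □

The proofs of (i) and (ii) are unchanged if some elements are certain, as the outer resistor is in [1].

## 5. Illustrating examples

**The bridge.** Short-circuit the port of the bridge in [1, section 5.1]. The nominal decay rates are approximately $0.001$, $1.05$, and $101$, so $\kappa\approx10^5$. Proposition 4.1 gives an explicit stability certificate for variations of about 5.6%. Since $n=3$ and $L=10$, Proposition 4.5 gives
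$$\rho^*\ge1/\sqrt{240}>6.4\%$$
for *every* choice of nominal values. Neither figure involves linearization. Both concern stability, so they are not comparable with the levels for near-optimal energy transfer reported in [1].

**One percent components.** By Proposition 4.1, variations of 1% cannot destabilize a circuit of spread below $9999^2\approx10^8$. By Proposition 4.4, this spread cannot be replaced by any larger number. If the spread is unrestricted, Proposition 4.6 with $k=74$ gives an unstable circuit with 151 nonground nodes, in which only two elements vary by 1%. Its nominal values span a very wide range, so it shows a limit on general guarantees and is not a practical design.

## 6. Conclusions

For unforced RC circuits satisfying (1) and having spread at most $\kappa>1$, the worst-case stability tolerance is exactly $(1+\sqrt\kappa)^{-1/2}$. One explicit quadratic certificate attains this guarantee, and no other Lyapunov function can improve it over the whole class. In terms of the order, the worst-case tolerance decays exponentially, and the exact rate remains open. For an individual circuit, linearizing the component dependence as in [1] costs only absolute constant factors when one looks for a common strict certificate of stability or passivity. We have not studied its effect on the extraction and supply problems of [1].
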